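\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mixed}{{q,\mathcal{I}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
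\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Joint Sampling of Many Channels for\\ Mixed $\ell_q/\ell_1$ Recovery With $q>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiple measurement vector (MMV) problem, $d$ vectors of length $m$ share a support of size $k$. They are commonly recovered by minimizing the sum of the $\ell_q$ norms of the rows of the matrix that they form. Eldar and Mishali proposed sampling the $d$ channels jointly. For $q=2$ and many channels, this lowers the cost from order $k\log(m/k)$ to order $k$ samples per channel. We study how far the strategy can be taken when $2<q\le\infty$.

Using point--line configurations, we construct matrices for which $O_q(k^{2-2/q})$ samples per channel give exact and robust recovery. This holds for every $m$, provided that $d$ is large enough in terms of $q$, $k$ and $m$. For $q=\infty$ the matrices are explicit. We then prove that no matrix allows the program to recover all jointly $k$-sparse signals from fewer than $2^{-12}k^{2-2/q}$ samples per channel, when $d\ge k^2$ and $\log(m/k)\ge k^{2-2/q}\log(2k)$. For smaller $m$ we obtain a weaker lower bound, and the optimal rate for exact recovery remains open. For the $\ell_q$ version of the Eldar--Mishali error bound, the optimal rate is of order $\min\{m,k^{2-2/q}\}$ for every $m$, again for large $d$.
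\end{abstract}

\section{Introduction}

A basic fact of compressed sensing is that $\ell_1$ minimization can recover every $k$-sparse vector of length $m$ from order $k\log(m/k)$ linear samples, and that this order is necessary \cite{FPRU,FR}. In many applications several vectors, or channels, are observed together and have a common support. This is the multiple measurement vector (MMV) problem \cite{Cotter,Chen,Tropp}. The standard convex method arranges the $d$ channels as the columns of a matrix and minimizes the sum of the $\ell_q$ norms of its rows. The choice $q=2$ is treated in \cite{Cotter}. The choice $q=\infty$, which gives a linear program, is analyzed in \cite{Tropp}. The coherence guarantee of \cite{Chen} covers every $q\ge1$.

When each channel is sampled separately, the common support does not help in the worst case \cite{EM,BF}. Eldar and Mishali \cite{EM} therefore proposed letting each sample depend on all the channels, and treating the unknown matrix as one block-sparse vector. They showed that the block restricted isometry property (RIP) guarantees robust recovery for $q=2$. A Gaussian matrix with $O(kd+k\log(m/k))$ rows has this property. With many channels, the number of samples per channel is then $O(k)$, independently of $m$.

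The sample count for $q=2$ is now known to be optimal, both for exact recovery by the convex program \cite{ADR} and for stable recovery by any method \cite{DU}. For $q=1$, Indyk and Razenshteyn \cite{IR} obtained stable recovery from $O(kd)$ samples for long blocks, with an inefficient decoder. Less is known for $q>2$. The lower bounds that we are aware of give only order $kd+k\log(m/k)$. In the other direction, the expander argument of \cite{BGIKS} uses only the triangle inequality, so it applies to any row norm and gives order $kd\log(m/k)$ samples. These bounds do not decide whether joint sampling can remove the dependence on $m$, or at what price.

In this paper we show that it can, and that the price is of order $k^{2-2/q}$ samples per channel. Our first contribution is a family of matrices attaining this rate for every $m$, once $d$ is sufficiently large. Gaussian matrices fail in this regime. We use incidence matrices of points and lines instead. For $q=\infty$ they are explicit, and they also work for every row norm that is invariant under permutations of the channels. For finite $q$ we add signs to the entries and construct nonlinear dual vectors.

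Our second contribution is a converse for arbitrary matrices. It assumes only exact recovery of noiseless jointly sparse signals, with no stability or normalization. It matches the construction when $m$ is sufficiently large in terms of $k$, and is weaker otherwise. In particular, the best rate for the linear program of \cite{Tropp} that does not depend on $m$ is of order $k^2$.

The paper is organized as follows. Section~\ref{sec:model} describes the model and summarizes the results. Section~\ref{sec:stab} collects two elementary facts about stable recovery. The matrices are constructed in Section~\ref{sec:con}, where we also derive the order of a family of Gelfand widths. The converse is proved in Section~\ref{sec:low}.

Boldface letters denote vectors and matrices, and all scalars are real. We write $n$ for the number of samples, $m$ for the number of blocks, $d$ for the block length, and $k\le m$ for the block sparsity. Throughout, $2<q\le\infty$, and
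\[
\frac1p=1-\frac1q,\qquad \alpha=1-\frac2q,\qquad\text{so that}\qquad \frac2p=1+\alpha=2-\frac2q .
\]
Logarithms are natural, and $\KL(\cdot\|\cdot)$ is relative entropy. The standard basis vectors are $\be_z$.

\section{Joint Sampling of MMV Models}\label{sec:model}

\subsection{Separable and Joint Measurements}

We stack the rows of the unknown $m\times d$ matrix into a vector $\bc\in\RR^{md}$ with blocks $\bc[1],\dots,\bc[m]\in\RR^d$. This vector is \emph{block $k$-sparse} if at most $k$ blocks are nonzero. Its restriction to a set $S$ of blocks is $\bc_S$. We use both the ordinary norm $\|\bc\|_q$ and the mixed norm
\[
\|\bc\|_\mixed=\sum_{i=1}^m\|\bc[i]\|_q .
\]
A best block $k$-sparse approximation of $\bc$ in the mixed norm is denoted by $\bc^k$.

Let $\bD$ be an $n\times md$ matrix, and let the samples $\by$ satisfy $\|\by-\bD\bc\|_q\le\epsilon$. The recovery program is
\begin{equation}\label{eq:prog}
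\min_{\bc'}\ \|\bc'\|_\mixed\quad\text{subject to}\quad\|\by-\bD\bc'\|_q\le\epsilon .
\end{equation}
Separable sampling corresponds to $\bD=\bM\otimes\bI_d$. In that case, and with $\epsilon=0$, the program is called M-BP($\ell_q$) in \cite{EM}. Joint sampling allows any $\bD$.

\begin{definition}
The matrix $\bD$ is \emph{$(k,q)$-exact} if every block $k$-sparse $\bc$ is the unique solution of \eqref{eq:prog} with $\by=\bD\bc$ and $\epsilon=0$. Its \emph{rate} is $n/d$.
\end{definition}

Neither of the usual designs has a rate that is bounded independently of $m$. If $\bM\otimes\bI_d$ is exact, then $\bM$ must recover $k$-sparse vectors in a single channel. For $k\ge2$ this forces a rate of order at least $k\log(m/k)$ \cite{FPRU}.

A dense Gaussian matrix fails even for $k=1$. To see this, fix $m\ge2$, let $n\le(m-1)d/2$, and let $d\to\infty$. Express the first column through the last $m-1$ blocks, using the coefficient vector $\bh$ of least Euclidean norm. The direction of $\bh$ is uniform, and $\EE\|\bh\|_2^2=n/((m-1)d-n-1)$ is bounded. Since $q>2$, it follows that $\|\bh\|_\mixed\to0$ in probability. Thus $\be_1$ is not recovered.

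\subsection{Problem Formulation and Main Results}

We address three questions.
\begin{enumerate}
\item Is there an exact matrix whose rate is bounded in terms of $k$ and $q$ alone?
\item What is the smallest such rate?
\item What rate is needed to tolerate modeling errors?
\end{enumerate}
For the last question we use the $\ell_q$ form of the error bound in \cite[Theorem 2]{EM}. Without noise it reads
\begin{equation}\label{eq:stable}
\|\bc-\bc'\|_q\le B\,k^{-1/p}\|\bc-\bc^k\|_\mixed\qquad\text{for all }\bc .
\end{equation}
Table~\ref{tab} lists the answers and the conditions under which they are proved.

\begin{table}[h]
\caption{Samples per channel for $2<q\le\infty$}\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Goal & Rate & Conditions & Source\\ \hline
Exactness and \eqref{eq:stable} with $B=5$ & $C_qk^{2-2/q}$ suffices & $d\ge d_0(q,k,m)$ & Theorem~\ref{thm:up}\\ \hline
\eqref{eq:stable} by any decoder & $\min\{m/2,\,k^{2-2/q}/(4B^2)\}$ is needed & none & Proposition~\ref{prop:low}\\ \hline
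Exactness & $2^{-12}k^{2-2/q}$ is needed & $d\ge k^2$, $\ \log\frac mk\ge k^{2-2/q}\log(2k)$ & Theorem~\ref{thm:low}\\ \hline
\end{tabular}
\end{table}

\section{Stability}\label{sec:stab}

Given $\bh\in\RR^{md}$, sort its blocks by decreasing $\ell_q$ norm. Let $T_0$ contain the first $k$ blocks, $T_1$ the next $k$, and so on. Each block in $T_j$ has norm at most the average over $T_{j-1}$. Therefore
\begin{equation}\label{eq:shell}
\sum_{j\ge1}\|\bh_{T_j}\|_q\le k^{-1/p}\|\bh\|_\mixed .
\end{equation}
Our matrices will satisfy the robust null space inequality
\begin{equation}\label{eq:nsp}
\|\bh_{T_0}\|_q\le\tfrac14k^{-1/p}\|\bh\|_\mixed+\tau\|\bD\bh\|_q\qquad\text{for all }\bh .
\end{equation}
The passage from such an inequality to recovery is standard \cite[Ch.~4]{FR}.

\begin{proposition}\label{prop:nsp}
Suppose that \eqref{eq:nsp} holds and $\|\by-\bD\bc\|_q\le\epsilon$. Then every solution $\bc'$ of \eqref{eq:prog} satisfies
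\begin{equation}\label{eq:err}
\|\bc-\bc'\|_q\le5k^{-1/p}\|\bc-\bc^k\|_\mixed+12\tau\epsilon .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $\bh=\bc'-\bc$ and $e_0=\|\bc-\bc^k\|_\mixed$. Then $\|\bD\bh\|_q\le2\epsilon$. Let $S$ index the $k$ largest blocks of $\bc$. From $\|\bc'\|_\mixed\le\|\bc\|_\mixed$ we get $\|\bh_{S^c}\|_\mixed\le\|\bh_S\|_\mixed+2e_0$. Hence
\[
\|\bh\|_\mixed\le2k^{1/p}\|\bh_{T_0}\|_q+2e_0\le\tfrac12\|\bh\|_\mixed+4\tau k^{1/p}\epsilon+2e_0 ,
\]
so that $\|\bh\|_\mixed\le4e_0+8\tau k^{1/p}\epsilon$. By \eqref{eq:shell} and \eqref{eq:nsp}, $\|\bh\|_q\le\frac54k^{-1/p}\|\bh\|_\mixed+2\tau\epsilon$. Substitution gives \eqref{eq:err}.
\end{IEEEproof}

A converse for \eqref{eq:stable} follows from the projector trace argument of \cite{CDD}.

\begin{proposition}\label{prop:low}
If some decoder $\bD\bc\mapsto\bc'$ achieves \eqref{eq:stable}, then
\[
n\ge d\,\min\{m/2,\ k^{2-2/q}/(4B^2)\}.
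\]
\end{proposition}

\begin{IEEEproof}
Assume $n\le md/2$, and let $\bP$ be the orthogonal projector onto the row space of $\bD$. Some diagonal entry satisfies $\bP_{zz}=\|\bP\be_z\|_2^2\le n/(md)$. The null vector $\bh=\be_z-\bP\be_z$ then obeys
\begin{equation}\label{eq:spike}
\|\bh\|_q\ge\tfrac12,\qquad\|\bh-\be_z\|_\mixed\le\sqrt m\,\|\bP\be_z\|_2\le\sqrt{n/d}.
\end{equation}
The decoder must map zero samples to zero. Applying \eqref{eq:stable} to $\bh$ gives $\frac12\le Bk^{-1/p}\sqrt{n/d}$.
\end{IEEEproof}

This argument gives nothing beyond a constant rate for exact recovery. The vector $\bh$ has a single distinguished block, and a failure of exactness requires $k$ blocks to carry half of the mixed norm. Section~\ref{sec:low} deals with that case.

\section{Sampling Matrices From Points and Lines}\label{sec:con}

The following theorem answers the first question.

\begin{theorem}\label{thm:up}
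For each $2<q\le\infty$ there are constants $C_q$ and $\tau_q$ with the following property. For all $1\le k\le m$ and all $d\ge d_0(q,k,m)$, there is a matrix $\bD$ with
\[
n\le C_q\,k^{2-2/q}\,d
\]
rows and columns of unit $\ell_q$ norm that satisfies \eqref{eq:nsp} with $\tau=\tau_q$. Consequently $\bD$ is $(k,q)$-exact, and \eqref{eq:err} holds.
\end{theorem}

The number of blocks enters only through $d_0$. The value of $d_0$ produced by the proof is very large, and we do not try to optimize it.

\subsection{Configurations}

\begin{definition}
An \emph{$(m,s)$-configuration of order $d$} consists of $s^2d$ points and $m$ classes $\cL_1,\dots,\cL_m$ of $d$ lines each. A line is a set of $s$ points. The lines of one class are disjoint, and every line meets the union of each other class in exactly one point.
\end{definition}

Points will index samples, lines will index unknowns, and classes will index blocks. For a set $T$ of classes we write $\cL_T=\bigcup_{i\in T}\cL_i$. The \emph{girth} of a configuration is the length of the shortest cycle in its bipartite incidence graph.

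The construction below uses the simplest matching vector family \cite{DGY}. Its parallel classes resemble the induced matchings constructed in \cite{FLNRRS}.

\begin{lemma}\label{lem:conf}
Let $s$ be prime, and let $\ell\ge s$ satisfy $\binom{\ell}{s-1}\ge m$. There is an explicit $(m,s)$-configuration of order $s^{\ell-2}$. There are also $(m,s)$-configurations of arbitrarily large girth.
\end{lemma}

\begin{IEEEproof}
Take $\mathbb F_s^\ell$ as the set of points. Choose distinct subsets $B_1,\dots,B_m$ of $\{1,\dots,\ell\}$ of size $s-1$. Let $u_i$ be the indicator vector of $B_i$, and $v_i$ that of its complement. Then $\langle u_i,v_i\rangle=0$, whereas $\langle u_j,v_i\rangle=|B_j\setminus B_i|$ is nonzero modulo $s$ for $j\ne i$. Let $\cL_i$ be the partition of the hyperplane $u_i^\perp$ into lines with direction $v_i$. Each of these $s^{\ell-2}$ lines crosses $u_j^\perp$ exactly once.

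To increase the girth, let $\mathcal E$ be the edge set of the incidence graph. Replace each vertex $v$ by the vertices $(v,x)$, $x\in\mathbb F_2^{\mathcal E}$. For each edge $e=uv$, join $(u,x)$ to $(v,x+1_e)$. The new graph covers the old one, so it is again the incidence graph of an $(m,s)$-configuration. A cycle in it projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. This step can be repeated.
\end{IEEEproof}

Disjoint unions of configurations are configurations, and taking copies does not lower the girth. Also, \eqref{eq:nsp} is preserved when columns are deleted from the blocks. A configuration of order $d_0$ can therefore serve every $d\ge d_0$: take $\lceil d/d_0\rceil$ copies, construct the matrix, and delete the surplus columns. The result has at most $2s^2d$ rows.

\subsection{The Case $q=\infty$}

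Let $\bA=[\bA_1\ \cdots\ \bA_m]$ be the zero--one incidence matrix of a configuration, with $s$ a prime between $4k$ and $8k$. By definition, $\bA_i^T\bA_i=s\bI$, and $\bA_i^T\bA_j$ is a permutation matrix for $i\ne j$. For any permutation-invariant norm on $\RR^d$, it follows that
\begin{equation}\label{eq:perm}
s\|\bh[i]\|\le\|\bA_i^T\bA\bh\|+\sum_{j\ne i}\|\bh[j]\| .
\end{equation}
Since $\|\bA_i^T\by\|_\infty\le s\|\by\|_\infty$, the matrix $\bD=\bA$ satisfies \eqref{eq:nsp} with $\tau=1$. This proves Theorem~\ref{thm:up} for $q=\infty$, with $C_\infty=128$.

Inequality \eqref{eq:perm} also shows that any $k$ blocks of a null vector carry at most a quarter of $\sum_j\|\bh[j]\|$. The same explicit matrix therefore gives exact recovery for every permutation-invariant row norm.

\subsection{The Case $2<q<\infty$}

We now use shorter lines. Let $s$ be a prime with
\[
Kk^{1/p}\le s\le2Kk^{1/p},
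\]
where $K\ge320$ will depend only on $q$. Put $r=(p+2)/2$, so that $1<p<r<2$, and put $\lambda=1+8k/s$. Then
\begin{equation}\label{eq:sl}
s/\lambda\ge\tfrac12\min\{s,\ s^2/(8k)\}\ge Kk^\alpha/16\ge20 .
\end{equation}
Let $\bA$ be a \emph{signed} incidence matrix. Thus $A_{za}=\pm1$ if the point $z$ lies on the line $a$, and $A_{za}=0$ otherwise.

Call a set $E$ of lines \emph{admissible} if it is contained in $k$ classes. Let $t(z)$ be the number of lines of $E$ through $z$. For a line $b\notin E$, let $v_b=\sum_{z\in b}t(z)$. The definition of a configuration gives
\begin{equation}\label{eq:count}
\sum_{z\in a}(t(z)-1)<k\quad(a\in E),\qquad v_b\le k\quad(b\notin E),\qquad
\sum_{b\in\cL_T\setminus E}v_b\le k|E|\quad(|T|\le k).
\end{equation}

To $E$ and signs $\sigma\in\{\pm1\}^E$ we attach a dual vector $\by$, defined by a majority vote at each point. Let $\gamma_t=t/\EE|\zeta_1+\dots+\zeta_t|$, where the $\zeta_i$ are independent uniform signs. Comparing the second and fourth moments gives $\gamma_t\le2\sqrt t$. Set
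\begin{equation}\label{eq:y}
y(z)=\begin{cases}\gamma_{t(z)}\sign\bigl(\sum_{a\in E}A_{za}\sigma_a\bigr),&1\le t(z)\le\lambda,\\ 0,&\text{otherwise,}\end{cases}
\end{equation}
with $\sign0=0$. The vote keeps $|y(z)|\le2\sqrt{t(z)}$ even when all the lines through $z$ agree.

\begin{lemma}\label{lem:sign}
There are constants $K_0,K_1$, depending only on $q$, such that the following holds when $K\ge K_0$ and the girth is large enough in terms of $k,m,s$. The signs of $\bA$ can be chosen so that
\begin{align}
\sum_{a\in E}x_a\sigma_a(\bA^T\by)_a&\ge s|E|/2,\label{eq:on}\\
\sum_{b\in\cL_T\setminus E}|(\bA^T\by)_b|^r&\le K_1k|E|\label{eq:off}
\end{align}
for all admissible $E$, all $\sigma\in\{\pm1\}^E$, all $x\in[1,2]^E$ and all sets $T$ of at most $k$ classes.
\end{lemma}

The proof reduces to connected sets and applies the local lemma, as Bilu and Linial did for graph signings \cite{BL}.

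\begin{IEEEproof}
By linearity we may take $x\in\{1,2\}^E$. We may also take $|T|=k$ and $E\subseteq\cL_S$ with $|S|=k$. Join two lines of $\cL_S$ if they intersect, or if both intersect a common line of $\cL_T$. This graph has degree at most $2k^2$.

Different connected components of $E$ share no point, and no line of $\cL_T$ meets two of them. Hence $\by$ is the sum of the vectors attached to the components, and \eqref{eq:on} and \eqref{eq:off} follow by adding the inequalities for the components. We may therefore assume that $E$ is connected. Write $M=|E|$ and $X_b=(\bA^T\by)_b$. A threshold $M_0$ will be fixed in Part III.

\emph{Part I: Sets with $M\le M_0$.}
Consider the subgraph of the incidence graph induced by $E$, the points on these lines, and the lines of $\cL_T\setminus E$ through these points. It is connected and has diameter at most $4M$. If the girth exceeds $8M_0+1$, it is a tree. Let $j_b\ge1$ be the degree of a line $b\notin E$ in this tree. Counting edges gives
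\begin{equation}\label{eq:tree}
\sum_{z:\,t(z)\ge1}(t(z)-1)+\sum_b(j_b-1)=M-1 .
\end{equation}

Thus at most $2M$ of the $sM$ incidences of $E$ occur at points with $t(z)\ge2$. Each of them contributes at least $-4\sqrt\lambda$ to \eqref{eq:on}, and every other incidence contributes at least $1$. By \eqref{eq:sl}, the total is at least $(s-2-8\sqrt\lambda)M\ge sM/2$.

Next, the Cauchy--Schwarz inequality gives $X_b^2\le4j_bv_b$. Hence
\[
|X_b|^r\le4j_bv_b\le4v_b+4k(j_b-1).
\]
Lines of $\cL_T$ outside the tree have $X_b=0$. By \eqref{eq:count} and \eqref{eq:tree}, inequality \eqref{eq:off} holds whenever $K_1\ge8$. Both conclusions are valid for every choice of signs.

\emph{Part II: One set with $M>M_0$.}
Choose the signs of $\bA$ independently and uniformly, and fix $S,T,E,\sigma,x$. The left side of \eqref{eq:on} is the sum over $z$ of the independent variables
\[
\xi_z=y(z)\sum_{a\in E}x_a\sigma_aA_{za}.
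\]
If $z\in a\in E$ and $t(z)\le\lambda$, then symmetry and the choice of $\gamma_t$ give $\EE[\sigma_aA_{za}y(z)]=1$. By \eqref{eq:count}, each line of $E$ has at most $s/8$ points with $t(z)>\lambda$. So $\sum_z\EE\xi_z\ge7sM/8$.

The variable $\xi_z-\EE\xi_z$ has subgaussian norm $O(t(z))$, and it vanishes if $t(z)>\lambda$. The squares of these norms sum to $O(\lambda sM)$. Hoeffding's inequality \cite[Sec.~2.6]{V} bounds the probability of a deviation $u$ by $2\exp(-cu^2/V)$, where $V$ is the sum of the squared norms and $c>0$ is absolute. By \eqref{eq:sl}, inequality \eqref{eq:on} therefore fails with probability at most
\begin{equation}\label{eq:p1}
2\exp(-c'Kk^\alpha M),\qquad c'>0\text{ absolute}.
\end{equation}

Now condition on the columns indexed by $E$, which determine $\by$. The $X_b$ with $b\notin E$ are then independent sums of random signs, with variances at most $4v_b$. For $v_b\ge1$ we have $\EE\exp(X_b^2/(16v_b))\le\sqrt2$. The variable $Y_b=(X_b^2/(16v_b))^{r/2}$ is at most $1+X_b^2/(16v_b)$, so $\EE e^{Y_b}\le e^2$. Since $1\le v_b\le k$, Jensen's inequality gives
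\[
\EE\exp\frac{|X_b|^r}{(16k)^{r/2}}=\EE\exp\bigl((v_b/k)^{r/2}Y_b\bigr)\le\exp\bigl(2v_bk^{-r/2}\bigr).
\]
Multiply over $b\in\cL_T\setminus E$, and use \eqref{eq:count} and Markov's inequality. It follows that \eqref{eq:off} fails with probability at most
\begin{equation}\label{eq:p2}
\exp\bigl(-(K_1/16-2)\,k^{1-r/2}M\bigr).
\end{equation}
Both $\alpha$ and $1-r/2$ are positive. We can thus choose $K_0$ and $K_1\ge8$, depending only on $q$, so that \eqref{eq:p1} and \eqref{eq:p2} add up to at most $(100k^4)^{-M}$.

\emph{Part III: All large sets together.}
Each tuple $(S,T,E,\sigma,x)$ with $M>M_0$ defines a failure event. It depends only on the rows of $\bA$ indexed by the at most $sM$ points of $E$. Give it the weight $\omega=e^M(100k^4)^{-M}$.

A connected set of size $M$ is traced by a walk of fewer than $2M$ steps. So at most $(4k^4)^M$ such sets contain a given line, and at most $km^{2k}(16k^4)^M$ events of size $M$ involve a given row. Choose $M_0$ so that
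\[
km^{2k}\sum_{M>M_0}(16e/100)^M\le\frac1{2s}.
\]
The events that share a row with a given event of size $M$ then have total weight at most $M/2$. The product of $1-\omega'$ over their weights $\omega'$ is at least $e^{-M}$. Each event therefore has probability at most $\omega\prod(1-\omega')$. This is the hypothesis of the general Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}, which shows that some choice of signs avoids all the events.
\end{IEEEproof}

We will combine the dual vectors of the level sets of $\bh$. The next inequality, of the kind used in Marcinkiewicz interpolation, does this without a logarithmic loss.

\begin{lemma}\label{lem:sum}
Let $\beta>1$ and $1<p<r$. For any finitely supported sequence $f_j\ge0$, $j\in\mathbb Z$,
\[
\Bigl(\sum_j\beta^jf_j\Bigr)^p\le C(\beta,p,r)\sum_j\beta^{jp}(f_j+f_j^r).
\]
\end{lemma}

\begin{IEEEproof}
Write the sum on the right as $u^p$, and assume $u>0$. The terms $\beta^jf_j$ with $\beta^j>u$ add up to at most $u^{1-p}\sum_j\beta^{jp}f_j\le u$. For the others, $f_j\le(u/\beta^j)^{p/r}$, so $\beta^jf_j\le u(\beta^j/u)^{1-p/r}$. This geometric series has sum $O(u)$.
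\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:up} for $q<\infty$]
Take $\bA$ from Lemma~\ref{lem:sign} and set $\bD=s^{-1/q}\bA$. Below, $C$ denotes constants that depend on $q$ but not on $K$.

Fix $\bh\ne\mathbf 0$, and define the admissible sets
\[
E_j=\{a\in\cL_{T_0}:2^j\le|h_a|<2^{j+1}\}.
\]
Let $\by_j$ be the vector \eqref{eq:y} for $E_j$ and $\sigma_a=\sign h_a$. Let $\bff_j$ equal $|\bA^T\by_j|$ outside $E_j$ and zero on $E_j$, with absolute values taken entrywise. Expand $\langle\by_j,\bA\bh\rangle$ and apply \eqref{eq:on} with $x_a=2^{-j}|h_a|$. This gives
\begin{equation}\label{eq:level}
2^{j-1}s|E_j|\le\langle|\by_j|,|\bA\bh|\rangle+\langle\bff_j,|\bh|\rangle .
\end{equation}

Put $\beta=2^{q-1}$, so that $\beta^p=2^q$, and define
\[
W=\sum_j2^{jq}|E_j|,\qquad\bar\by=\sum_j\beta^j|\by_j|,\qquad\bar\bff=\sum_j\beta^j\bff_j .
\]
Since $|y(z)|\le2\sqrt{t(z)}$, we have $\sum_z(|y_j(z)|+|y_j(z)|^r)\le6s|E_j|$. The same bound gives $f_j(b)\le2v_b$. By \eqref{eq:count} and \eqref{eq:off}, for $|T|\le k$,
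\[
\sum_{b\in\cL_T}\bigl(f_j(b)+f_j(b)^r\bigr)\le(2+K_1)k|E_j| .
\]
Lemma~\ref{lem:sum}, applied in each coordinate, now yields $\|\bar\by\|_p^p\le CsW$ and $\|\bar\bff_T\|_p^p\le CkW$.

Multiply \eqref{eq:level} by $\beta^j$, sum over $j$, and apply H\"older's inequality on each $T_i$:
\[
sW\le CW^{1/p}\Bigl(s^{1/p}\|\bA\bh\|_q+k^{1/p}\sum_{i\ge0}\|\bh_{T_i}\|_q\Bigr).
\]
We have $\|\bh_{T_0}\|_q\le2W^{1/q}$. Together with \eqref{eq:shell}, this gives
\[
\|\bh_{T_0}\|_q\le C\|\bD\bh\|_q+\frac CK\Bigl(\|\bh_{T_0}\|_q+k^{-1/p}\|\bh\|_\mixed\Bigr).
\]
Taking $K\ge\max\{320,K_0,8C\}$ proves \eqref{eq:nsp} with $\tau=2C$. The number of rows is at most $2s^2d\le8K^2k^{2/p}d$.
\end{IEEEproof}

\subsection{Consequences for Stable Recovery}

The identity matrix achieves \eqref{eq:stable} at rate $m$. Theorem~\ref{thm:up} and Proposition~\ref{prop:low} therefore answer the third question. For fixed $B\ge5$, every $m$ and sufficiently large $d$, the optimal rate for \eqref{eq:stable} is of order $\min\{m,k^{2-2/q}\}$.

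This can be restated in terms of the Gelfand width
\[
g_n=\inf_{\bD\in\RR^{n\times md}}\ \sup\{\|\bh\|_q:\bD\bh=\mathbf 0,\ \|\bh\|_\mixed\le1\}.
\]
Its order for $q=2$ was determined in \cite{DU}. See \cite{MR} for recent work on widths in mixed norms.

\begin{corollary}
Let $2<q\le\infty$, let $d$ be sufficiently large in terms of $q$ and $m$, and let $d\le n\le md/2$. Then
\[
\tfrac14\sqrt{d/n}\le g_n\le C_q'\sqrt{d/n}.
\]
\end{corollary}

\begin{IEEEproof}
The null vector in \eqref{eq:spike} has mixed norm at most $2\sqrt{n/d}$, which gives the lower bound. For $n<C_qd$, the upper bound follows from $g_n\le1$. Otherwise take the largest $k$ with $C_qk^{2/p}d\le n$. By \eqref{eq:shell} and \eqref{eq:nsp}, $g_n\le\frac54k^{-1/p}$.
\end{IEEEproof}

\section{A Lower Bound for Exact Recovery}\label{sec:low}

We now show that, for large $m$, giving up stability does not reduce the order of the rate.

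\begin{theorem}\label{thm:low}
Let $2<q\le\infty$, and let $\bD$ be any $(k,q)$-exact matrix. If a real number $J$ satisfies
\begin{equation}\label{eq:J}
1\le J\le\min\{k,\sqrt d\},\qquad J^{2-2/q}\log(2J)\le\log(m/k),
\end{equation}
then
\[
n\ge2^{-12}\,kd\,J^{1-2/q}.
\]
\end{theorem}

Taking $J=k$ and using Theorem~\ref{thm:up} answers the second question.

\begin{corollary}\label{cor:sharp}
If $\log(m/k)\ge k^{2-2/q}\log(2k)$ and $d\ge\max\{k^2,d_0(q,k,m)\}$, then the smallest rate of a $(k,q)$-exact matrix lies between $2^{-12}k^{2-2/q}$ and $C_qk^{2-2/q}$.
\end{corollary}

We first describe the idea of the proof. Choose $k$ columns at random, and express each of them through all the columns by least squares. Large coefficients that fall in different blocks add up in $\ell_1$. Those that fall in different coordinates of one block add up only in $\ell_q$. We therefore move the $k$ representations onto blocks where many of them are large at once. The resulting error is small if the blocks are first weighted so that further reweighting hardly changes their covariance.

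Write $L=\log(m/k)$. An exact matrix is injective on any $k$ blocks, so $n\ge kd$. This proves the theorem when $L<20$, since then $J<29$. From now on $L\ge20$. After deleting dependent rows, we may assume that $\bD$ has rank $n$. Set
\[
R=n/d,\qquad\theta=J^{-\alpha},\qquad\eta=20\log(2J)/L .
\]
By \eqref{eq:J}, $\eta J\le20\theta$.

\subsection{Weighting the Blocks}

Define a norm on the samples by $\|\by\|_*=\min\{\|\bh\|_\mixed:\bD\bh=\by\}$. Exactness implies
\begin{equation}\label{eq:iso}
\|\bD\bc\|_*=\|\bc\|_\mixed\qquad\text{for every block $k$-sparse }\bc .
\end{equation}

In this section $z=(i,b)$ indexes column $b$ of block $i$. Given weights $w_z\in[0,1]$, let $\bff_z=\sqrt{w_z}\,\bD\be_z$, and let $\bF_i$ be the matrix with columns $\bff_{(i,b)}$. For a nonnegative vector $\pi\in\RR^m$ with total mass $|\pi|$, put
\[
\bG(\pi)=\sum_i\pi_i\bF_i\bF_i^T,\qquad\bG_0=\frac1m\bD\bD^T\succ0 .
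\]
Since $w_z\le1$, we have $\|\sum_i\bF_i\bx[i]\|_*\le\|\bx\|_\mixed$. Moreover, for $t>0$ and $\bB=\bG(\pi)+t\bG_0$,
\begin{equation}\label{eq:euc}
\|\by\|_*^2\le(|\pi|+t)\,\by^T\bB^{-1}\by .
\end{equation}
Indeed, write $\by=\bB\bu$ and let $\bD_i$ be the $i$th block of $\bD$. Because $q\ge2$,
\[
\|\by\|_*\le\sum_i\pi_i\|\bF_i^T\bu\|_2+\frac tm\sum_i\|\bD_i^T\bu\|_2,
\]
and the Cauchy--Schwarz inequality gives \eqref{eq:euc}.

The next lemma selects column weights and a distribution on the blocks. Rescaling columns to control their leverage is a known device \cite{Forster,CLMMPS}. Here it is combined with an entropy penalty on the blocks.

\begin{lemma}\label{lem:reg}
There are weights $w$ and a probability vector $\nu$ on the blocks with the following properties. Let $\bGa=\bG(\nu)+\theta\bG_0$, and let $Q$ be the distribution $Q(i,b)=\nu_i/d$ on the columns.
\begin{enumerate}
\item[(a)] We have $\bff_z^T\bGa^{-1}\bff_z\le4R$ on the support of $Q$, and $Q\{z:w_z<1\}\le1/4$.
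\item[(b)] The set $H=\{i:\nu_i>1/(8k)\}$ satisfies $\nu(H)\le1/8$.
\item[(c)] Let $\nu'$ be a random probability vector with finitely many values and mean $\nu$, and let $\bGa'=\bG(\nu')+\theta\bG_0$. Then
\[
\EE\tr\bigl[\bGa^{-1}(\bGa-\bGa')(\bGa+\bGa')^{-1}(\bGa-\bGa')\bigr]\le2\eta n\,\EE\KL(\nu'\|\nu).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\mu$ be uniform on the blocks. Choose $(\nu,w)$ to minimize
\[
\Phi(\nu,w)=\frac1n\log\det\bigl(\bG(\nu)+\theta\bG_0\bigr)+\frac4d\sum_{i,b}\nu_i\log\frac1{w_{(i,b)}}+\eta\KL(\nu\|\mu),
\]
where terms with $\nu_i=0$ are zero. This function is lower semicontinuous on a compact set, so a minimizer exists. Its weights are positive on the support of $Q$.

For $z=(i,b)$ in this support, the derivative of $\Phi$ with respect to $\log w_z$ is
\[
\nu_i\bigl(\bff_z^T\bGa^{-1}\bff_z/n-4/d\bigr).
\]
It is nonpositive, and it is zero if $w_z<1$. Also $\EE_Q\,\bff_z^T\bGa^{-1}\bff_z=\tr(\bGa^{-1}\bG(\nu))/d\le R$. Markov's inequality now gives (a).

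Compare the minimizer with $\nu=\mu$ and $w\equiv1$. Since $\bGa\succeq\theta\bG_0$, we obtain $\eta\KL(\nu\|\mu)\le\log(1+1/\theta)\le\log(2J)$. As $|H|\le8k$, the log-sum inequality gives
\[
\nu(H)(L-\log8)-\log2\le\KL(\nu\|\mu)\le L/20 .
\]
Since $L\ge20$, this proves (b).

For (c), let $\bM=\bGa^{-1/2}\bGa'\bGa^{-1/2}$, so that $\EE\bM=\bI$. Average the inequality $\Phi(\nu',w)\ge\Phi(\nu,w)$. The middle term of $\Phi$ is linear in $\nu$ and cancels. What remains is
\[
\EE\tr(\bM-\bI-\log\bM)\le\eta n\bigl(\EE\KL(\nu'\|\mu)-\KL(\nu\|\mu)\bigr)=\eta n\,\EE\KL(\nu'\|\nu).
\]
The trace in (c) equals $\tr[(\bI-\bM)^2(\bI+\bM)^{-1}]$. It remains to note that for $x>0$,
\[
\frac{(1-x)^2}{1+x}\le2(\sqrt x-1)^2\le2(x-1-\log x).
\]
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:low}}

Fix the objects of Lemma~\ref{lem:reg}. Block indices $i$ below range over the support of $\nu$. We construct a random block $k$-sparse vector and split its samples into three terms, which we bound separately.

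\emph{Part I: A random signal.}
For a column $z$, define $\bu_z=\bGa^{-1}\bff_z$ and $\bg_z[i]=\bF_i^T\bu_z$. When $z$ has distribution $Q$,
\begin{equation}\label{eq:cov}
\EE_Q\,\bu_z\bu_z^T=\frac1d\bGa^{-1}\bG(\nu)\bGa^{-1}\preceq\frac1d\bGa^{-1}.
\end{equation}
By (a), each coordinate of $\bg_z[i]$ therefore has second moment at most $4R/d$. Put $\kappa=\sqrt{4kR/J}$ and
\[
\varphi_z(i)=\max\{1,\ \|\bg_z[i]\|_\infty/\kappa\},\qquad\rho_z(i)=\varphi_z(i)\big/\EE_{z'\sim Q}\,\varphi_{z'}(i).
\]
Then $\EE_Q\varphi_z(i)^2\le1+J/k\le2$. Consequently
\begin{equation}\label{eq:rho}
\rho_z(i)\ge\tfrac12,\qquad\frac{\|\bg_z[i]\|_\infty}{\rho_z(i)}\le2\kappa,\qquad
\EE_Q\,\rho_z(i)\log\rho_z(i)\le\log\EE_Q\,\rho_z(i)^2\le\frac Jk .
\end{equation}

Draw $z_1,\dots,z_k$ independently from $Q$, together with independent uniform signs $\zeta_1,\dots,\zeta_k$. Define
\[
\pi_i=\nu_i\prod_{l=1}^k\rho_{z_l}(i),\qquad\pi^j_i=\pi_i/\rho_{z_j}(i),\qquad Z=|\pi|,\qquad Z_j=|\pi^j|,\qquad\nu^j=\pi^j/Z_j .
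\]
The vector $\pi^j$ is independent of $z_j$. We have $\EE\pi^j=\nu$ and $\EE Z=\EE Z_j=1$. By \eqref{eq:rho}, $\pi^j\le2\pi$ and $Z_j\le2Z$.

Under the probability measure with density $Z_j$, the vector $\nu^j$ has mean $\nu$. Since $\EE Z_j\log Z_j\ge0$, \eqref{eq:rho} also gives
\begin{equation}\label{eq:info}
\EE\bigl[Z_j\KL(\nu^j\|\nu)\bigr]=\EE\sum_i\pi_i^j\log\frac{\pi_i^j}{\nu_i}-\EE Z_j\log Z_j\le(k-1)\frac Jk\le J .
\end{equation}

Let $\chi_j$ be the indicator of the event that $w_{z_j}=1$, that the block of $z_j$ is outside $H$, and that no other $z_l$ lies in this block. Given the other columns, (a) and (b) show that this event has probability at least $1-\frac14-\frac18-\frac18=\frac12$. Our signal is
\[
\bc=\sum_{j=1}^k\chi_j\zeta_jZ_j\,\be_{z_j}.
\]
It is block $k$-sparse, and its nonzero entries lie in distinct blocks. By \eqref{eq:iso},
\begin{equation}\label{eq:sig}
\EE\|\bD\bc\|_*=\EE\sum_j\chi_jZ_j\ge k/2 .
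\end{equation}

Write $\bu_j=\bu_{z_j}$ and $\bGa_j=\bG(\nu^j)+\theta\bG_0$. When $\chi_j=1$ we have $\bD\be_{z_j}=\bGa\bu_j$. Therefore $\bD\bc=\by_1+\by_2+\by_3$, where
\[
\by_1=\sum_j\chi_j\zeta_j\bG(\pi^j)\bu_j,\qquad
\by_2=\theta\bG_0\sum_j\chi_j\zeta_jZ_j\bu_j,\qquad
\by_3=\sum_j\chi_j\zeta_jZ_j(\bGa-\bGa_j)\bu_j .
\]

\emph{Part II: Bound on $\by_1$.}
Let $\bx_j[i]=\bg_{z_j}[i]/\rho_{z_j}(i)$. Then $\by_1=\sum_i\pi_i\bF_i\sum_j\chi_j\zeta_j\bx_j[i]$. The $\chi_j$ do not depend on the signs. By Jensen's inequality, replacing them by $1$ cannot decrease the expected norm of the inner sum. Hence
\[
\EE\|\by_1\|_*\le\sum_i\nu_i\,\EE_i\Bigl\|\sum_j\zeta_j\bx_j[i]\Bigr\|_q ,
\]
where under $\EE_i$ the columns $z_j$ are independent with distribution $\rho_z(i)Q(z)$.

Fix $i$, and denote the inner sum by $\bx\in\RR^d$. Its terms are independent and symmetric. By \eqref{eq:rho}, their entries are bounded by $2\kappa$, and each coordinate of $\bx$ has variance at most $8kR/d=2J\kappa^2/d$. In particular, $\EE_i\|\bx\|_2\le\kappa\sqrt{2J}$.

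For $|x|\le2\kappa$ we have $\cosh(tx)\le1+x^2(\cosh(2\kappa t)-1)/(4\kappa^2)$. Take $t=\log(4d)/(4\kappa)$, so that $e^{2\kappa t}=2\sqrt d$. For every coordinate $b$,
\[
\EE_i\,e^{\pm tx(b)}\le\exp\Bigl(\frac J{2d}\cdot2\sqrt d\Bigr)\le e .
\]
It follows that $\EE_i\|\bx\|_\infty\le\log(2ed)/t\le5\kappa$. Finally, $\|\bx\|_q\le\|\bx\|_2^{2/q}\|\bx\|_\infty^{1-2/q}$. H\"older's inequality gives
\begin{equation}\label{eq:y1}
\EE\|\by_1\|_*\le5\kappa J^{1/q}=10\sqrt{kR\theta}.
\end{equation}

\emph{Part III: Bounds on $\by_2$ and $\by_3$.}
Let $\bu=\sum_j\chi_j\zeta_jZ_j\bu_j$. Applying \eqref{eq:euc} with $\bB=\theta\bG_0\preceq\bGa$ gives $\|\by_2\|_*^2\le\theta\,\bu^T\bGa\bu$. By (a), the average of the right side over the signs is at most $4R\theta\sum_jZ_j^2\le16kR\theta Z^2$. Thus
\begin{equation}\label{eq:y2}
\EE\|\by_2\|_*\le4\sqrt{kR\theta}.
\end{equation}

For $\by_3$, apply \eqref{eq:euc} with $\bB=\bG(2\pi+2Z\nu)+4Z\theta\bG_0$. The corresponding mass is at most $8Z$, and $\bB\succeq Z_j(\bGa+\bGa_j)$ for every $j$. The matrix $\bB$ does not depend on the signs, so averaging over them removes the cross terms:
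\[
\EE\,\by_3^T\bB^{-1}\by_3\le\sum_j\EE\Bigl[Z_j\,\bu_j^T(\bGa-\bGa_j)(\bGa+\bGa_j)^{-1}(\bGa-\bGa_j)\bu_j\Bigr].
\]
The vector $\bu_j$ is independent of $(Z_j,\bGa_j)$. Average over it using \eqref{eq:cov}, and then apply (c) under the measure with density $Z_j$. By \eqref{eq:info}, each summand is at most $2\eta RJ\le40R\theta$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:y3}
\EE\|\by_3\|_*\le\sqrt{8\,\EE Z}\,\sqrt{40kR\theta}\le18\sqrt{kR\theta}.
\end{equation}

Combining \eqref{eq:sig}--\eqref{eq:y3} gives $k/2\le32\sqrt{kR\theta}$. Hence $n/d=R\ge2^{-12}kJ^\alpha$, which proves the theorem. \hfill$\blacksquare$

\section{Conclusion}

We studied the joint sampling strategy of \cite{EM} for the mixed $\ell_q/\ell_1$ program with $q>2$. With sufficiently many channels, joint sampling removes the dependence of the rate on the number of blocks, as it does for $q=2$. The best rate that is independent of $m$ has order $k^{2-2/q}$. It is attained by incidence matrices, which also tolerate noise and modeling errors.

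Two questions remain. The first concerns exact recovery for moderate $m$, where Corollary~\ref{cor:sharp} does not apply. For $L=\log(m/k)\ge2$, Theorem~\ref{thm:low} gives a rate of at least
\[
2^{-12}\,k\,\min\Bigl\{k,\ \sqrt d,\ \bigl(L/\log(2L)\bigr)^{1/(1+\alpha)}\Bigr\}^{\alpha}.
\]
When $q=\infty$ and $k,d$ are large, this is of order $k\sqrt{L/\log L}$, while separable sampling achieves order $kL$. We have not closed this gap. We conjecture that the optimal rate for large $d$ is of order $k\min\{k,L\}^{1-2/q}$.

The second question is how many channels are needed. Our explicit matrices use $s^{\ell-2}$ channels, where $s$ is of order $k$ and $\binom{\ell}{s-1}\ge m$. The girth requirement for finite $q$ makes this number much larger. We do not know whether polynomially many channels suffice.

\end{document}
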